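# THE WEIGHTED JACKKNIFE IN REGRESSION AS A RANDOM WALK ON THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Wu's weighted jackknife keeps $r$ of $n$ observations in a regression with $k$ parameters. Its variance estimator has an explicit form at $r=n-1$ and at $r=k$. We ask what it computes in between. For a linear parameter, we approximate it by the delete-one estimator with its weights moved by a random walk on the observations. The walk runs for a geometric time with mean $t=(n-r)/(r-k+1)$. Let $h<1$ and $\mu$ be the largest diagonal and absolute off-diagonal entries of the hat matrix. For every fixed design, the normalized mean error is at most a constant times $(1+th)(1-h)^{-1}(t\mu)^{1/9}$.

At $t=-1$ the formula is MINQUE, when that exists. For independent heteroscedastic errors with bounded fourth moments, extrapolation in $r$ gives a consistent variance estimator if $\limsup h<1/2$, $\mu\to0$ and no observation dominates the estimate.

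We also find the limit of the jackknife histogram when the regressor of interest is randomly assigned, under moment conditions. It is normal, whatever the other regressors, if $r-k$ and $n-r$ diverge. For fixed $r-k$, equal variances and a balanced nuisance design with nearly orthogonal rows, it is a scaled Student law on $r-k+3$ degrees of freedom.

*Key words and phrases.* Weighted jackknife, volume sampling, many regressors, heteroscedasticity, MINQUE, jackknife percentile.

**Table of contents**

1. Introduction and summary
2. Review of past work
3. A closed form for the weighted jackknife
4. A two-valued resampling plan and the proof of Theorem 1
5. Bias and bias reduction
6. The jackknife histogram
7. Concluding remarks and further questions

**1. Introduction and summary.** Wu (1986) estimated the variance of a least squares estimator by refitting on all subsets of size $r$ and weighting each fit by a determinant. The resulting estimator $v_{J,r}$ is a sum of $\binom nr$ terms, which collapses in two cases. At $r=n-1$ it is a sandwich estimator. At $r=k$ it is the usual pooled estimator, which ignores heteroscedasticity. Later work has bounded the intermediate estimators or given conditions for their consistency. Our question is which function of the residuals they are.

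Earlier results are reviewed in Section 2. The answer is stated in Section 3. The squared entries of the residual projection define a Markov chain on the observations. Deleting more observations amounts to running this chain for longer before reading off a squared residual, and the mean running time is the reciprocal of Wu's scale factor. The sandwich estimator corresponds to no steps, and the pooled estimator to equilibrium.

Theorem 1 bounds the error of this description for every design with leverages below one. The bound tends to zero, for example, when $k$ and $r-k$ are proportional to $n$, the leverages stay away from one, and the off-diagonal entries of the hat matrix tend uniformly to zero. A one-way layout shows that the last condition cannot be dropped. The proof is in Section 4.

Section 5 derives the bias under heteroscedasticity. Wu (1986, Section 5) discussed MINQUE as an alternative to the jackknife. The two turn out to lie on one curve, with MINQUE at the formal subset size $r=\infty$. Under the conditions of Theorem 2, it follows that the bias of the jackknife can be removed by combining several subset sizes.

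Section 6 treats the histogram for a randomly assigned regressor. Theorem 3 justifies the jackknife percentile interval with no condition on the remaining regressors when $r-k$ and $n-r$ are large. Under further conditions it gives a Student limit when $r-k$ is fixed. Open questions are collected in Section 7.

**2. Review of past work.** Let $y=X\beta+e$, where $X$ is a fixed $n\times k$ matrix of rank $k$, $Ee=0$ and $\mathrm{Var}(e)=\Sigma=\mathrm{diag}(\sigma_i^2)$. Write

$$H=X(X^TX)^{-1}X^T,\qquad Q=I-H,\qquad \hat e=Qy,$$

$$h_i=H_{ii},\qquad h=\max_i h_i,\qquad \mu=\max_{i\ne j}|H_{ij}|.$$

The least squares estimator (LSE) of $\theta=c^T\beta$ is $\hat\theta=a^Ty$, where $a=X(X^TX)^{-1}c$. We scale $c$ so that $\|a\|=1$. Then $a^2=(a_i^2)$ is a probability vector and $\mathrm{Var}(\hat\theta)=\sum a_i^2\sigma_i^2$.

We use $\|\cdot\|$ for the Euclidean and operator norms, $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|_1$ for the trace norm, and $\circ$ for the entrywise product. The letter $C$ denotes absolute constants.

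For $k\le r\le n-1$ put

$$N=n-k,\qquad m=r-k,\qquad d=n-r,\qquad t=\frac d{m+1}.$$

A subset $s$ of size $r$ has weight $w_s\propto\det(X_s^TX_s)$, with $\sum w_s=1$. Singular subsets are omitted. Write the subset LSE as $\hat\theta_s=a(s)^Ty$, and put $b(s)=a(s)-a$, so that $X^Tb(s)=0$. Wu's estimator is

$$v_{J,r}=t^{-1}\sum_s w_s(\hat\theta_s-\hat\theta)^2=e^TA_re,\qquad A_r=t^{-1}\sum_s w_s\,b(s)b(s)^T. \tag{2.1}$$

We use two results from his paper.

(W1) For a positive diagonal matrix $W$ and any $r\ge k$, the weighted LSE is the average of the weighted LSEs on subsets of size $r$, with weights proportional to $\det(X_s^TW_sX_s)$ (his Theorem 1 and Corollary 1).

(W2) $\sum_s\det(X_s^TX_s)=\binom Nm\det(X^TX)$ and $\sum_s\mathrm{adj}(X_s^TX_s)=\binom{N+1}{m+1}\mathrm{adj}(X^TX)$, where the sums run over all subsets of size $r$ (his Lemmas 1 and 2).

Since $\|b(s)\|^2=c^T(X_s^TX_s)^{-1}c-1$ and the adjoints are nonnegative definite, (W2) gives

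$$\mathrm{tr}A_r\le1. \tag{2.2}$$

Equality holds if no subset is singular, which is Wu's unbiasedness theorem. His two explicit cases are

$$v_{J,n-1}=v_{J(1)}=\sum_i a_i^2\frac{\hat e_i^2}{1-h_i},\qquad v_{J,k}=\hat v=\frac1N\sum_i\hat e_i^2, \tag{2.3}$$

again when no subset is singular.

For intermediate $r$, Shao and Wu (1987) gave conditions on $d$ and the imbalance of the design under which $v_{J,r}$ is asymptotically unbiased and consistent. Wu (1990) studied the histogram in fixed dimension. The law $(w_s)$ is now also called volume sampling (Dereziński and Warmuth (2018)).

The closest recent work is Rhee, Byun and Seo (2026). Their bounds hold for every $y$ and imply

$$\frac{m+1}N\,v_{J(1)}\le v_{J,r}\le(m+1)\hat v. \tag{2.4}$$

They refine the upper bound and classify the cases of equality. These bounds do not determine $v_{J,r}$ to first order when a fixed fraction of the data is deleted.

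With $k$ proportional to $n$, limits for unweighted resampling with random regressors were obtained by El Karoui and Purdom (2018), Bellec and Koriyama (2026), and Lam, Dörnemann and Dette (2026). Niu, Garg, Dereziński and Liao (2026) study bias and variance under independent sampling of the rows of a fixed design. These papers do not treat determinant weights.

When $Q\circ Q$ is nonsingular,

$$v_U=(a^2)^T(Q\circ Q)^{-1}\hat e^2 \tag{2.5}$$

is unbiased for every $\Sigma$. This is the MINQUE estimator (Hartley, Rao and Kiefer (1969); Rao (1970)); see also Dobriban, Su, Yang and Zhang (2018). Cattaneo, Jansson and Newey (2018) showed that $v_{J(1)}$ is in general inconsistent with many regressors, and that a version of (2.5) is consistent when the leverages stay below $1/2$.

**3. A closed form for the weighted jackknife.** Assume $h<1$ and define

$$P_{ij}=Q_{ij}^2/Q_{jj}.$$

The columns of $P$ sum to one because $Q$ is a projection. Thus $P_{ij}$ is the probability of a step from observation $j$ to observation $i$. Start this walk from the law $a^2$ and stop it at an independent geometric time with mean $t$. Its law is then

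$$\pi(t)=\frac1{1+t}\sum_{j\ge0}\Big(\frac t{1+t}\Big)^jP^ja^2=\{I+t(I-P)\}^{-1}a^2. \tag{3.1}$$

Define

$$v(t)=\sum_i\pi_i(t)\frac{\hat e_i^2}{1-h_i}=e^TA(t)e,\qquad A(t)=Q\,\mathrm{diag}\Big(\frac{\pi_i(t)}{1-h_i}\Big)Q. \tag{3.2}$$

Note that $\mathrm{tr}A(t)=1$. Throughout, $\Lambda=(1+th)/(1-h)$.

**THEOREM 1.** *For every design with $h<1$ and every $k\le r\le n-1$, with $t=(n-r)/(r-k+1)$,*

$$\|A_r-A(t)\|_1\le C\Lambda\,(t\mu)^{1/9}. \tag{3.3}$$

*Consequently*

$$E|v_{J,r}-v(t)|\le C\Lambda\,(t\mu)^{1/9}\max_i\sigma_i^2. \tag{3.4}$$

When the bound is small, one linear system of order $n$ replaces the $\binom nr$ refits. We discuss three aspects of the result before proving it.

(i) *Three known estimators lie on the curve.* First, $v(0)=v_{J(1)}$. Second, the walk has stationary law $(1-h_i)/N$, so $v(\infty)=\hat v$ if the walk is irreducible. Third, if $Q\circ Q$ is nonsingular, the last expression in (3.1) gives $\pi(-1)=P^{-1}a^2$, and so $v(-1)=v_U$. Since $1+t=(N+1)/(r-k+1)$, the value $t=-1$ corresponds to $r=\infty$.

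(ii) *An example.* Suppose all $h_i$ are equal and all $|H_{ij}|$, $i\ne j$, are equal. Symmetric conference matrices give such designs with $k=n/2$. Then $\mu\le(n-1)^{-1/2}$ and $P=(1-h')I+h'\mathbf 1\mathbf 1^T/n$, where $h'=k/(n-1)$. Hence

$$v(t)=\frac{v_{J(1)}+th'\,\hat v}{1+th'}. \tag{3.5}$$

Here the jackknife shrinks the sandwich estimator toward the pooled one.

(iii) *The condition $t\mu\to0$ is needed.* Take a one-way layout with $k$ groups of size $g\ge2$, so that $h=\mu=1/g$. Let $\theta$ be a multiple of the first mean. Under $(w_s)$, the number kept from the first group is $1+Y$, where $Y$ counts the successes in $m$ draws without replacement from $N$ items, of which $g-1$ are successes. Since $\|a(s)\|^2=g/(1+Y)$, Vandermonde's identity gives

$$1-\mathrm{tr}A_r=\frac{1+t}t\binom{N+1-g}{m+1}\Big/\binom{N+1}{m+1}.$$

As $k\to\infty$ with $g$ fixed and $t$ convergent, this tends to

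$$\Big(\frac t{1+t}\Big)^{g-1}\ge\exp\{-1/(t\mu)\}.$$

Thus no bound of the type (3.3) can tend to zero while $t\mu$ stays at a positive constant, even though $\Lambda\le2(1+t\mu)$ here.

The discrepancy survives a small perturbation that makes every subset nonsingular, because the sum of $(A_r)_{ii}$ over the first group is continuous at this design. Indeed, subsets missing that group have $b_i(s)=-a_i$ there and vanishing weight. For the other singular subsets, $\det(X_s^TX_s)\|a(s)\|^2=c^T\mathrm{adj}(X_s^TX_s)c$ tends to zero.

**4. A two-valued resampling plan and the proof of Theorem 1.** Nearly singular subsets are the main difficulty. We avoid them with a plan that downweights observations without removing them. Its covariance can be computed, and it is essentially a lower bound for that of the jackknife. This lower bound nearly exhausts the trace allowed by (2.2), so the two covariances must be close.

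We may assume $X^TX=I$. The symbol $E_*$ denotes expectation over resampling.

Draw $s_0$ of size $k$ with probability $\det(X_{s_0})^2$. Add the other indices in random order, and let $s_j$ be the set after $j$ additions. This construction is standard in volume sampling (Dereziński, Warmuth and Hsu (2019)).

**LEMMA 1.** *The set $s_j$ has the law $(w_s)$ for size $k+j$, and $E_*\{b(s_0)\mid s_j\}=b(s_j)$. The matrices $V_j=E_*b(s_j)b(s_j)^T$ satisfy $V_{j+1}\preceq V_j$ and $\mathrm{tr}V_j\le(N-j)/(j+1)$.*

PROOF. The law follows from the Binet–Cauchy formula, and the conditional mean from (W1) applied to $X_{s_j}$. Since $s_0,s_j,s_{j+1}$ form a Markov chain, $b(s_{j+1})=E_*\{b(s_j)\mid s_{j+1}\}$. Jensen's inequality gives the ordering. The trace bound is (2.2). □

The next lemma is the lower bound in (2.4). The statement and the argument are those of Rhee, Byun and Seo (2026).

**LEMMA 2.** $A_r\succeq N^{-1}(m+1)A(0)$.

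PROOF. Let $\phi_j=-a_j\hat e_j/Q_{jj}$ be the change in $\hat\theta$ on deleting observation $j$, and let $Y=\sum_{j\notin s}\phi_j$. By (W2), index $j$ is deleted with probability $(d/N)Q_{jj}$. A pair $i,j$ is deleted with probability proportional to $Q_{ii}Q_{jj}-Q_{ij}^2$.

By (W1), $E_*(\hat\theta_s-\hat\theta\mid j\notin s)=\phi_j$. Hence $E_*(\hat\theta_s-\hat\theta)Y=(d/N)v(0)$. Also $E_*Y^2\le(d/N)v(0)$, because $\sum Q_{jj}\phi_j=0$ and $Q\circ Q\succeq0$. The Cauchy–Schwarz inequality now gives $t\,v_{J,r}\ge(d/N)v(0)$. □

In Lemmas 3–5, $t>0$ and $0<\lambda<1$ are arbitrary. Put

$$\alpha=1-\lambda,\qquad \kappa=\alpha(1+t),\qquad \varepsilon=\mu(1+t)^2/t.$$

Under a law $\Pr_0$, let the $\eta_i$ be independent, equal to $-\alpha$ ("low") with probability $t/(1+t)$ and to $\alpha t$ ("high") otherwise. Let $W=\mathrm{diag}(1+\eta_i)$. Our resampling plan gives $\eta$ the probability $\det(X^TWX)\Pr_0(\eta)$. Define

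$$R=X(X^TWX)^{-1}X^T,\qquad \gamma=Ra,\qquad \zeta_i=\eta_i\gamma_i.$$

The weighted LSE has coefficient vector $a(\eta)=W\gamma$. From $HWR=H$ and $HR=R$,

$$R=H-H\,\mathrm{diag}(\eta)R,\qquad \gamma=a-H\zeta,\qquad b(\eta):=a(\eta)-a=Q\zeta. \tag{4.1}$$

Since $W\succeq\lambda I$,

$$|R_{ij}|\le h/\lambda,\qquad \sum_lR_{jl}^2\le h/\lambda^2,\qquad \|\gamma\|^2\le\lambda^{-2}. \tag{4.2}$$

Write $\Gamma=E_*b(\eta)b(\eta)^T$.

**LEMMA 3.** *Let $M$ be binomial with parameters $N$ and $1/(1+\alpha t)$, independent of $(s_j)$. There is a coupling in which $b(\eta)=E_*\{b(s_M)\mid\eta\}$. Hence*

$$\Gamma\preceq E_*V_M,\qquad E_*\|a(s_M)-a(\eta)\|^2\le t-\mathrm{tr}\,\Gamma. \tag{4.3}$$

PROOF. Mark each element of $s_M$ high, independently, with probability $(1+\alpha t)/(1+t)$. Mark all remaining indices low. Given $s_0$, the marks are independent. They follow $\Pr_0$ outside $s_0$, and $\Pr_0$ multiplied by $1+\eta_i$ inside $s_0$. So $(s_0,\eta)$ has probability

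$$\det(X_{s_0})^2\prod_{i\in s_0}(1+\eta_i)\,{\Pr}_0(\eta).$$

By Binet–Cauchy, $\eta$ has the required law. By (W1), $E_*\{b(s_0)\mid\eta\}=b(\eta)$. Since $s_0,s_M,\eta$ form a Markov chain, Lemma 1 gives the first assertion.

Shifting the index in the binomial sum gives, for $j\le N$,

$$E_*\Big[\frac{N-M}{M+1};\,M<j\Big]=\alpha t\,\Pr(1\le M\le j). \tag{4.4}$$

Thus $\mathrm{tr}\,E_*V_M\le t$, and (4.3) follows. □

Write $E_*\zeta\zeta^T=\mathrm{diag}(z)+\mathcal E$, where $\mathcal E$ has zero diagonal. We show that $\mathcal E$ is small. The method is the leave-one-out calculation familiar from random matrix theory, in which the determinant weight makes the first cancellation exact.

**LEMMA 4.** *If $U$ is a fixed symmetric matrix whose rows have norm at most $\nu$, then*

$$\sum_{j\ne l}|U_{jl}|\,|\mathcal E_{jl}|\le C\Lambda^2\lambda^{-6}\,t\varepsilon\,\nu\sqrt h. \tag{4.5}$$

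*Moreover $E_*\zeta=0$.*

PROOF. *One index.* For a function $F$ of $\eta$, let $F^i$ be its value after index $i$ is changed from low to high. This change multiplies $\det(X^TWX)$ by $\rho_i=1+\kappa R_{ii}\ge1$, and

$$R^i_{lj}=R_{lj}-\kappa R_{li}R_{ij}/\rho_i,\qquad \gamma^i_j=\gamma_j-\kappa R_{ji}\gamma_i/\rho_i. \tag{4.6}$$

Given the other indices, the odds that $i$ is high are $\rho_i/t$. Also $R^i_{ij}=R_{ij}/\rho_i$. Therefore

$$E_*[\eta_iR_{ij}F]=\alpha E_*[R_{ij}(F^i-F);\ i\text{ low}]. \tag{4.7}$$

Taking $F=a_j$ and summing over $j$ gives $E_*\zeta_i=0$.

*Two indices.* Fix $j\ne l$ and condition on the other indices. Evaluate all quantities with $j$ and $l$ low, and put $\chi=\kappa R_{jl}$ and $\Delta=\rho_j\rho_l-\chi^2$. The four states are as follows.

| High indices | Relative probability | $(\gamma_j,\gamma_l)$ becomes |
|---|---|---|
| neither | $1$ | $(\gamma_j,\ \gamma_l)$ |
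| $j$ | $\rho_j/t$ | $(\gamma_j/\rho_j,\ \gamma_l-\chi\gamma_j/\rho_j)$ |
| $l$ | $\rho_l/t$ | $(\gamma_j-\chi\gamma_l/\rho_l,\ \gamma_l/\rho_l)$ |
| both | $\Delta/t^2$ | $(\rho_l\gamma_j-\chi\gamma_l,\ \rho_j\gamma_l-\chi\gamma_j)/\Delta$ |

When $\zeta_j\zeta_l$ is averaged over these states, the terms of order zero and one in $\chi$ cancel. What remains is

$$\mathcal E_{jl}=\alpha^2E_*\Big[\frac{2\chi^2\gamma_j\gamma_l-\chi^3(\gamma_j^2/\rho_j+\gamma_l^2/\rho_l)}{\Delta};\ j,l\text{ low}\Big].$$

Since $\chi^2\le(\rho_j-1)(\rho_l-1)$, we have $\Delta\ge\rho_j+\rho_l-1\ge\max(1,|\chi|)$. Hence $|\mathcal E_{jl}|\le2\kappa^2E_*R_{jl}^2(\gamma_j^2+\gamma_l^2)$. The left side of (4.5) is therefore at most $4\kappa^2S$, where

$$S=E_*\sum_{j\ne l}|U_{jl}|\,\gamma_j^2R_{jl}^2.$$

*A bound for $S$.* By (4.1),

$$(1+h_l\eta_l)R_{lj}=H_{lj}-\sum_{i\ne l}H_{li}\eta_iR_{ij}.$$

For $l\ne j$, multiply by $F_{jl}=\gamma_j^2R_{lj}$ and apply (4.7). Since $1+h_l\eta_l\ge1-h$,

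$$(1-h)E_*\gamma_j^2R_{lj}^2\le\mu E_*|F_{jl}|+\mu\sum_iE_*\big[|R_{ij}|\,|F^i_{jl}-F_{jl}|;\ i\text{ low}\big]. \tag{4.8}$$

Now

$$F^i_{jl}-F_{jl}=\{(\gamma_j^i)^2-\gamma_j^2\}R^i_{lj}+\gamma_j^2(R^i_{lj}-R_{lj}).$$

By (4.6) and (4.2),

$$|(\gamma_j^i)^2-\gamma_j^2|\le\kappa|R_{ij}|\{\gamma_j^2+(1+\kappa h/\lambda)\gamma_i^2\},\qquad |R^i_{lj}-R_{lj}|\le\kappa|R_{ij}||R_{li}|.$$

By Cauchy–Schwarz, the sums over $l$ of $|U_{jl}R_{lj}|$, $|U_{jl}R^i_{lj}|$ and $|U_{jl}R_{li}|$ are each at most $\nu\sqrt h/\lambda$. Also $\sum_{i,j}R_{ij}^2\gamma_j^2\le h\lambda^{-4}$. Multiplying (4.8) by $|U_{jl}|$ and summing gives

$$(1-h)S\le\mu\nu\sqrt h\,\lambda^{-1}\{\lambda^{-2}+\kappa h\lambda^{-4}(3+\kappa h/\lambda)\}.$$

Finally, $\kappa h\le1+th$ and $\kappa^2\mu\le t\varepsilon$. This proves (4.5). □

**LEMMA 5.** *With $\delta=\Lambda\lambda+\Lambda^3\lambda^{-6}\varepsilon$, we have $\|t^{-1}\Gamma-A(t)\|_1\le C\delta$.*

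PROOF. Put $u=\alpha^2t$. Since $\eta_j$ takes two values, $\eta_j^2=u+\alpha(t-1)\eta_j$. Thus

$$z_j=uE_*\gamma_j^2+\alpha(t-1)E_*\zeta_j\gamma_j.$$

Let $D=\mathrm{diag}(1-h_i)$ and $L=(I-P)D=\mathrm{diag}(h_i)-H\circ H$. Substituting $\gamma=a-H\zeta$ and using $E_*\zeta=0$ gives the linear system

$$(D+uL)z+\lambda(1+\alpha t)\,\mathrm{diag}(h_i)z=ua^2+f, \tag{4.9}$$

where $f_j=u(H\mathcal EH)_{jj}-\alpha(t-1)(H\mathcal E)_{jj}$.

Apply Lemma 4 with $U=H$, and with $U=H\Theta H$ for diagonal sign matrices $\Theta$. In both cases $\nu=\sqrt h$ is admissible. Apply it also to all symmetric $U$ with $\|U\|\le1$. We obtain

$$|f|_1+\|\mathcal E\|_1\le C\Lambda^3\lambda^{-6}t\varepsilon. \tag{4.10}$$

The columns of $L$ sum to zero, so summing (4.9) gives

$$\sum_j\{1-h_j+\lambda(1+\alpha t)h_j\}z_j\le t+|f|_1. \tag{4.11}$$

Since $z_j\ge0$ and $(1+\alpha t)h_j\le\Lambda(1-h_j)$, the second term in (4.9) has $\ell_1$ norm at most $\min(1,\lambda\Lambda)(t+|f|_1)\le Ct\delta$.

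By (3.1), $D(D+uL)^{-1}=\{I+u(I-P)\}^{-1}$ is a stochastic matrix. It follows from (4.9) that $|Dz-u\pi(u)|_1\le Ct\delta$. Now $\Gamma=Q\{\mathrm{diag}(z)+\mathcal E\}Q$, and $\|Q\,\mathrm{diag}(\xi)Q\|_1\le|D\xi|_1$ for every vector $\xi$. Hence $\|\Gamma-uA(u)\|_1\le Ct\delta$.

The series in (3.1) also shows that, entrywise,

$$(1+t)\pi(t)\ge(1+t')\pi(t')\qquad\text{for }0\le t'\le t. \tag{4.12}$$

As $1-u/t\le2\lambda$, this gives $|\pi(t)-\pi(u)|_1\le4\lambda$, and the lemma follows. □

PROOF OF THEOREM 1. Now let $t=d/(m+1)$. By Lemmas 1 and 3,

$$\Gamma\preceq tA_r+V',\qquad V'=E_*[V_M;\,M<m].$$

By (4.4), $\mathrm{tr}V'\le t\Pr(M\le m)$. We have $E_*M-m\ge\lambda d/(1+\alpha t)$ and $d=t(N+1)/(1+t)$. Chebyshev's inequality gives

$$\Pr(M\le m)\le\frac{Nt}{\lambda^2d^2}\le\frac{(1+t)^2}{\lambda^2tN}.$$

Moreover $n^2\mu^2\ge\sum h_i(1-h_i)\ge1-h$ and $N\ge n(1-h)$. Hence

$$1/N\le\mu(1-h)^{-3/2}, \tag{4.13}$$

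and so $\mathrm{tr}V'\le t\delta$.

The matrix $A_r+t^{-1}V'-t^{-1}\Gamma$ is nonnegative definite. Its trace is at most $C\delta$, by (2.2) and Lemma 5, and so is its trace norm. Therefore $\|A_r-A(t)\|_1\le C\delta$. Choosing $\lambda^7=\Lambda^2\varepsilon$ yields

$$\|A_r-A(t)\|_1^7\le C\Lambda^9\varepsilon. \tag{4.14}$$

If this choice gives $\lambda\ge1$, then (4.14) is trivial, since the norm is at most 2.

By Lemma 2 and (4.12), both $A_r$ and $A(t)$ dominate $A(0)/(1+t)$. Both have trace at most one, so

$$\|A_r-A(t)\|_1\le2t/(1+t). \tag{4.15}$$

Multiplying (4.14) by the square of (4.15) gives $\|A_r-A(t)\|_1^9\le C\Lambda^9t\mu$, which is (3.3). The spectral decomposition of $A_r-A(t)$ then gives (3.4). □

**5. Bias and bias reduction.** Since $E\hat e_j^2/(1-h_j)=\sum_iP_{ij}\sigma_i^2$, taking an expectation adds one step to the walk:

$$Ev(t)=\sum_i\sigma_i^2\,[P\pi(t)]_i. \tag{5.1}$$

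The true variance is the mean of $\sigma_i^2$ at the starting point of the walk. The jackknife, to the accuracy of Theorem 1, reports its mean at the end point. The difference between the two laws is

$$a^2-P\pi(t)=B(t)a^2,\qquad B(t)=(1+t)(I-P)\{I+t(I-P)\}^{-1}.$$

In the example (3.5), let $k/n$ tend to a limit in $(0,1)$, with $t$ and the $\sigma_i$ bounded. Then

$$Ev_{J,r}=\Big(1-\frac kr\Big)\mathrm{Var}(\hat\theta)+\frac kr\cdot\frac1n\sum_i\sigma_i^2+o(1).$$

The weight on the pooled variance stays positive for all these subset sizes, but it would vanish at $r=\infty$. This suggests extrapolation. For distinct sizes $r_1,\dots,r_p$ in $[k,n-1]$, with associated values $t_l$ and $\Lambda_l$, define

$$v_E=\sum_{l=1}^p\omega_l\,v_{J,r_l},\qquad \omega_l=\prod_{i\ne l}\frac{r_l-k+1}{r_l-r_i}. \tag{5.2}$$

These are the higher-order jackknife coefficients of Schucany, Gray and Owen (1971), with $r-k+1$ in place of the sample size. Extrapolating an added variance to $-1$ is also the idea of Cook and Stefanski (1994).

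**THEOREM 2.** (i) *If $h<1$, then*

$$Ev_E-\mathrm{Var}(\hat\theta)=-\sum_i\sigma_i^2\,[B(t_1)\cdots B(t_p)a^2]_i+\mathrm{rem},$$

*where*

$$|\mathrm{rem}|\le C\max_i\sigma_i^2\sum_l|\omega_l|\Lambda_l(t_l\mu)^{1/9},\qquad |B(t_1)\cdots B(t_p)a^2|_1\le\prod_l2(1-\Lambda_l^{-1}).$$

(ii) *Consider a sequence of models with $\limsup h<1/2$, $\mu\to0$ and $\max a_i^2\to0$. Let the errors be independent with uniformly bounded fourth moments. Then $p$ and $r_1,\dots,r_p$ can be chosen, depending only on the designs and on $c$, so that $E|v_E-\mathrm{Var}(\hat\theta)|\to0$.*

PROOF. (i) We have $\omega_l=\prod_{i\ne l}(1+t_i)/(t_i-t_l)$. These are the Lagrange coefficients for extrapolating from $t_1,\dots,t_p$ to $-1$. For $\xi>0$, the function

$$t\mapsto\frac1{1+t\xi}\Big\{1-\prod_l\frac{(t_l-t)\xi}{1+t_l\xi}\Big\}$$

is a polynomial of degree $p-1$ that equals $1/(1+t_l\xi)$ at each $t_l$. Evaluating it at $-1$ gives

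$$(1-\xi)\sum_l\frac{\omega_l}{1+t_l\xi}=1-\prod_l\frac{(1+t_l)\xi}{1+t_l\xi}.$$

Substitute $I-P$ for $\xi$, and use (5.1) and Theorem 1. This gives the bias formula and the bound on the remainder.

The matrix $I-B(t)=P\{I+t(I-P)\}^{-1}$ is stochastic. Since $(P^j)_{ii}\ge(1-h)^j$, the series (3.1) shows that its diagonal entries are at least $1/\Lambda$. So $B(t)$ has norm at most $2(1-\Lambda^{-1})$ on $\ell_1$.

(ii) Since $D^{-1}P=P^TD^{-1}$, each $\pi_i(t)/(1-h_i)$ is an average of the numbers $a_j^2/(1-h_j)$. Hence

$$\mathrm{Var}\,v(t)=O(\mathrm{tr}A(t)^2)=O(\|A(t)\|)=O(\max a_j^2)\to0.$$

Choose $\tau>0$ and $\Lambda_0<2$ with $\limsup(1+\tau h)/(1-h)<\Lambda_0$. By (4.13), $N\to\infty$. So for fixed $p$ we may choose sizes with $t_l\to l\tau/p$, and the $\omega_l$ are then bounded. By (i) and (3.4),

$$E|v_E-\mathrm{Var}(\hat\theta)|\le\max_i\sigma_i^2\,\{2(1-\Lambda_0^{-1})\}^p+o(1).$$

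Let $p$ increase sufficiently slowly. □

The threshold $1/2$ is the same as in Cattaneo, Jansson and Newey (2018). Here it is reached by combining jackknife variances, without inverting $Q\circ Q$.

**6. The jackknife histogram.** One of Wu's reasons for allowing general $r$ was to obtain percentile intervals. We study them when $X=[Z,x]$ and $\theta$ is the coefficient of $x$, without rescaling. We assume the following.

(R) The matrix $Z$ is fixed and has rank $k-1$. The $x_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The errors are independent of each other and of $x$, with variances bounded away from zero and uniformly bounded fourth moments.

Let $\bar Q$ be the residual projection of $Z$. Put

$$n_1=m+1,\qquad n_2=N+1,\qquad \bar\sigma^2=\mathrm{tr}(\bar Q\Sigma)/n_2.$$

The standardized jackknife histogram is

$$F_J(q)=\sum_sw_s\,1\big\{\sqrt{n_2/t}\,(\hat\theta_s-\hat\theta)\le\bar\sigma q\big\}.$$

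**THEOREM 3.** *Assume* (R) *and $N\to\infty$. Then $\sqrt{n_2}(\hat\theta-\theta)/\bar\sigma$ is asymptotically standard normal. The following limits hold in probability, uniformly in $q$.*

(i) *If $r-k\to\infty$ and $n-r\to\infty$, then $F_J$ tends to the standard normal distribution function.*

(ii) *Let $m=r-k$ be fixed and the error variances be equal. Suppose that the hat matrix of $Z$ satisfies*

$$\limsup h<1,\qquad \liminf\,(\min_ih_i)/h>0,\qquad \mu/h\to0. \tag{6.1}$$

*Then $F_J$ tends to the distribution function of $\{(m+1)/(m+3)\}^{1/2}T$, where $T$ has Student's law on $m+3$ degrees of freedom.*

In case (i), the percentile interval has asymptotically correct coverage however large $k/n$ is. In case (ii), the limit has the correct variance and the wrong shape. At $r=k$, intervals of nominal level 90% and 95% have limiting coverage 82.6% and 93.4%.

For the proof, let $\bar w_s\propto\det(Z_s^TZ_s)$ on subsets of size $r$, and let $\bar E$ denote expectation under this law. Let $Q_s$ be the projection onto the vectors supported on $s$ and orthogonal to the columns of $Z$. It has rank $n_1$, and

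$$w_s\propto\bar w_s\,x^TQ_sx,\qquad \hat\theta_s-\theta=\frac{x^TQ_se}{x^TQ_sx}. \tag{6.2}$$

Following Dereziński and Warmuth (2018), we generate $\bar w$ from the full sample by successive deletions. From the current set $s$, delete $i$ with probability $(Q_s)_{ii}/\mathrm{rank}\,Q_s$. This gives the right law because the deletion multiplies $\det(Z_s^TZ_s)$ by $(Q_s)_{ii}$.

Each deletion subtracts from $Q_s$ a rank-one projection with conditional mean $Q_s/\mathrm{rank}\,Q_s$. Hence $Q_s/\mathrm{rank}\,Q_s$ is a martingale. Put $G_s=Q_s/n_1-\bar Q/n_2$ and $g=1/n_1-1/n_2$. For every fixed matrix $U$, summing the conditional variances gives

$$\bar EG_s=0,\qquad \bar E(\mathrm{tr}\,G_sU)^2\le\|U\|^2\sum_{j=n_1}^{n_2-1}j^{-2}\le2g\|U\|^2. \tag{6.3}$$

**LEMMA 6.** *Under* (6.1)*, with $m$ fixed, $\bar E\sum_j(Q_s)_{jj}^2\to0$.*

PROOF. Divided by $n_1$, this expectation is the mean of $(Q_s)_{jj}$ at the next index $j$ to be deleted. Given $j$, the set $s^-=s\setminus\{j\}$ has determinant weights for the design $Z$ without row $j$.

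Apply Section 4 to this reduced design, with $c$ proportional to the omitted row. In terms of the hat matrix $H$ of $Z$, the reduced hat matrix has entries $H_{il}+H_{ij}H_{jl}/(1-h_j)$, and $a_i=H_{ij}/\{h_j(1-h_j)\}^{1/2}$. Moreover

$$(Q_s)_{jj}=\Big\{1+\frac{h_j}{1-h_j}\|a(s^-)\|^2\Big\}^{-1}.$$

It is therefore enough to show that $h\|a(s^-)\|^2\to\infty$ in probability, uniformly in $j$.

Fix $K\ge1$ and $\lambda\le1/2$, and use Lemmas 3–5 with $t=K/h$. By (6.1), $\Lambda$ is bounded, $\varepsilon\to0$ and $t\max a_i^2\to0$, uniformly in $j$. We have $\gamma^TW\gamma=1-a^T\zeta$ and $W_{ii}^2\ge(1+\alpha t)(W_{ii}-\lambda)$. Hence

$$\|a(\eta)\|^2\ge(1+\alpha t)(1-a^T\zeta-\lambda\|\gamma\|^2).$$

Use (4.11), together with Lemma 4 for $U=aa^T$ and for $U$ equal to the reduced hat matrix. This gives

$$E_*(a^T\zeta)^2\to0,\qquad E_*\|\gamma\|^2\le1+\Lambda+o(1).$$

By (4.3) and Lemma 5, $E_*\|a(s_M)-a(\eta)\|^2\le t\{C\Lambda\lambda+o(1)\}$. Markov's inequality now shows that $\|a(s_M)\|^2\ge t/16$ with probability at least $1-C\Lambda\lambda-o(1)$.

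By (4.13), $E_*M\to\infty$. So with probability tending to one, $s_m\subset s_M$, and then $\|a(s_m)\|\ge\|a(s_M)\|$. The set $s_m$ has the law of $s^-$. Letting $\lambda\to0$ shows that $h\|a(s^-)\|^2\ge K/16$ with probability tending to one. Since $K$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 3. We first record a fact about fixed symmetric matrices $A$:

$$\|A\|\to0\ \text{ and }\ \mathrm{tr}(A\Sigma A)\to1\quad\text{imply}\quad x^TAe\Rightarrow\mathcal N(0,1). \tag{6.4}$$

This is Lyapunov's theorem conditionally on $x$, since $\mathrm{Var}(x^TA\Sigma Ax)$ and $E\sum_i(Ax)_i^4$ are both $O(\mathrm{tr}A^4)=o(1)$. As $x^T\bar Qx/n_2\to1$ in probability, $X$ has full rank with probability tending to one. Taking $A=\bar Q/(\bar\sigma\sqrt{n_2})$ gives the limit of $\hat\theta$.

Let $s,s'$ be independent draws from $\bar w$, independent of the data. If a statistic evaluated at $s$ and $s'$ converges jointly to two independent copies of one law, then its conditional law given the data converges to that law in probability (Hoeffding (1952)).

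(i) On the range of $\bar Q$, the eigenvalues of $G_s$ are $g$ and $-1/n_2$. Therefore

$$G_s^2=(g-n_2^{-1})G_s+(g/n_2)\bar Q,\qquad \mathrm{tr}\,G_s^2=g,\qquad \|G_s\|^2/g\le\max(n_1^{-1},d^{-1})\to0.$$

By (6.3), $\mathrm{tr}(G_s\Sigma G_s)=g\bar\sigma^2+o_p(g)$ and $\mathrm{tr}(G_s\Sigma G_{s'})=o_p(g)$. Applying (6.4) to linear combinations of $G_s$ and $G_{s'}$ shows that

$$(x^TG_se,\ x^TG_{s'}e)/(\bar\sigma\sqrt g)$$

tends to a pair of independent standard normal variables. Next,

$$\hat\theta_s-\hat\theta=\frac{x^TG_se-(\hat\theta-\theta)\,x^TG_sx}{x^TQ_sx/n_1}.$$

Here $x^TG_sx=O_p(\sqrt g)$, and the denominator tends to one in mean square. By (6.2), the latter fact also gives $\sum_s|w_s-\bar w_s|\to0$ in probability. Since $g=t/n_2$, part (i) follows.

(ii) Write $Q_s=O_sO_s^T$, where $O_s$ has $n_1$ orthonormal columns. By (6.3), $\bar E\,\mathrm{tr}(Q_sQ_{s'})=n_1^2/n_2\to0$, so $O_s^TO_{s'}\to0$ in probability. Lemma 6 supplies Lyapunov's condition. Hence

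$$O_s^Tx,\qquad O_s^Te/\bar\sigma,\qquad O_{s'}^Tx,\qquad O_{s'}^Te/\bar\sigma$$

tend to independent standard normal vectors in $\mathbb R^{n_1}$. The conditional law of the first two under $\bar w$ thus converges in probability to that of an independent standard normal pair $(\xi_1,\xi_2)$.

By (6.2), passing from $\bar w$ to $w$ reweights this law by $\|O_s^Tx\|^2$. The mean of this weight is $n_1x^T\bar Qx/n_2$, which tends to $n_1=E\|\xi_1\|^2$. So the reweighted laws also converge.

In the reweighted limit, $\|\xi_1\|^2$ is chi-squared on $n_1+2=m+3$ degrees of freedom, and $\xi_1^T\xi_2/\|\xi_1\|$ is an independent standard normal variable. Therefore $(\hat\theta_s-\theta)/\bar\sigma$ tends in law to $T/\sqrt{m+3}$. Finally, $\hat\theta-\theta\to0$ in probability and $n_2/t\to m+1$. Both limiting distribution functions are continuous, which gives uniformity in $q$. □

**7. Concluding remarks and further questions.** Where the bound of Theorem 1 is small, the subset size acts as a smoothing parameter. It determines how far squared residuals are pooled over observations linked by the hat matrix. Resolvents of matrices of squared entries also describe diffusion in random band matrices (Erdős, Knowles, Yau and Yin (2013)). Here the resolvent comes from the linear system (4.9), and no nonlinear fixed-point equation is needed. The following questions are not settled by our results.

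1. The bound (3.3) is uninformative when $r-k$ is a very small fraction of $k$, although $v(\infty)=v_{J,k}$ for designs in general position with an irreducible walk. Does the approximation hold uniformly in $r$ for such designs when $\mu/h\to0$ and the walk has a spectral gap?
2. The exponent $1/9$ comes from the smoothing argument and is unlikely to be best. What is the true rate?
3. Does the Student limit hold for a deterministic regressor of interest?
4. Lemma 5 uses the fact that the weights take only two values. What replaces (3.1) for Wu's weighted bootstrap, and for his Fisher-information weights in generalized linear models?
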